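# How Far Weak Aggregation Can Boost the Unsmoothed Exponential Gradient Strategy: A Sharp $n/\ln n$ Law for Unrestricted Markets

Claude

*Autonomous unpublished manuscript*

**Abstract** The WAEG strategy of Yang, He, Lin and Zhang (2020) uses the *Weak Aggregating Algorithm* to combine *Exponential Gradient* (EG($\eta$)) experts with different learning rates. To handle price relatives with no positive lower bound, its authors add smoothing and restarts. We study what aggregation achieves without these devices, for a fixed number $m$ of assets and $n\to\infty$ periods. With the uniform prior on $(0,\eta_{\max}]$, WAEG is universal, and its worst-case regret is $(1+o(1))\,n\ln m/\ln n$. No fixed prior improves the leading term, and neither does the best learning rate in hindsight. For $m\ge3$, we construct one market on which every time-varying convex combination of the experts, even one that knows the future, has regret at least $(1-o(1))\,n\ln(m-1)/\ln n$. We also characterize the sets of learning rates that admit a universal aggregation. For example, $\{(j!)^{-p}:j\ge1\}$ with $p>0$ does so exactly when $p\le1$.

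**Keywords** Online portfolio selection · Universal portfolio · Exponential gradient · Weak aggregating algorithm · Regret lower bound

## 1 Introduction

Classical portfolio selection, beginning with Markowitz (1952), relies on a probability model for returns. Cover (1991) showed that an investor needs no such model to match the growth rate of the best constant rebalanced portfolio. Strategies with this property are called universal. The EG($\eta$) strategy of Helmbold et al. (1998) pursues the same goal at a much lower computational cost, but it requires a learning rate $\eta$.

Yang et al. (2020) avoid choosing $\eta$ by treating several EG($\eta$) strategies as experts and combining them with the Weak Aggregating Algorithm (WAA). Their guarantee for the resulting strategy, WAEG, assumes that the normalized price relatives are bounded away from zero. For unrestricted markets they pass to a different strategy, which smooths both prices and portfolios and restarts in stages.

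This leaves open whether aggregation alone can protect against extreme price relatives. A pool containing all learning rates always has both quick learners and cautious investors, and an aggregator may move freely between them. We show that this gives universality, but at a very slow rate. Our results concern unsmoothed experts and a fixed number $m\ge2$ of assets.

1. **A threshold for one expert.** Fix $c>0$. If $n\eta\le\ln(n/m)-c$, the regret of EG($\eta$) is at most $(\ln m)/\eta+o(n/\ln n)$ in every market. If $m\ge3$ and $n\eta\ge\ln(n/m)+c$, its worst-case regret eventually exceeds every fixed tower of exponentials in $n$ (Theorem 1).
2. **The exact rate of WAEG.** With the uniform prior on $(0,\eta_{\max}]$, the worst-case regret is $(1+o(1))\,n\ln m/\ln n$. No fixed prior gives a smaller leading term (Theorems 2 and 4).
3. **A limit for every aggregation rule.** For $m\ge3$, no convex combination of the experts reduces the constant $\ln m$ below $\ln(m-1)$, even if its weights depend on future prices (Theorem 3).
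4. **The sets of learning rates that suffice.** A set admits a universal aggregation exactly when it accumulates at zero and its multiplicative gaps near $\eta$ are $o(\ln(1/\eta))$ (Theorem 5).
5. **Weak lower bounds on prices.** If $m\ge3$ and all normalized price relatives are at least $n^{-a}$, where $1/2<a\le1$, the best regret obtainable by aggregation is $\Theta(n^a/\ln n)$ (Theorem 6).

Section 2 fixes the notation, and Section 3 discusses benchmarks, earlier results and the WAA. Section 4 proves the main upper and lower bounds. Section 5 varies the set of experts and the range of the price relatives. Section 6 concludes.

## 2 Problem Setting

There are $m\ge2$ assets and $n$ periods. In period $t$ the investor holds a portfolio $\mathbf b_t$ in the probability simplex $\Delta_m$. The price relative vector $\mathbf x_t$ then multiplies the wealth by $\mathbf b_t\cdot\mathbf x_t$. Rescaling $\mathbf x_t$ affects none of the comparisons below, so we assume

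$$0<x_{t,i}\le1,\qquad \max_i x_{t,i}=1 .$$

We impose no other condition on the market $\mathbf x^n=(\mathbf x_1,\dots,\mathbf x_n)$, except in Section 5.2. The final wealth and the cumulative loss of a strategy $A$ are

$$S_n(A)=\prod_{t=1}^n\mathbf b_t\cdot\mathbf x_t,\qquad L_n(A)=-\ln S_n(A).$$

By the normalization, the loss in each period is nonnegative. All asymptotic statements refer to $n\to\infty$ with $m$ fixed.

## 3 Related Works

### 3.1 Benchmarks

The *Best Constant Rebalanced Portfolio* (BCRP) earns $S_n^*=\max_{\mathbf b\in\Delta_m}\prod_t\mathbf b\cdot\mathbf x_t$. The regret and the worst-case regret of $A$ are

$$R_n(A;\mathbf x^n)=\ln S_n^*-\ln S_n(A),\qquad R_n(A)=\sup_{\mathbf x^n}R_n(A;\mathbf x^n).$$

We call $A$ *universal* if $\limsup_n R_n(A;\mathbf x^n)/n\le0$ on every infinite market sequence. The uniform bound $R_n(A)=o(n)$ implies this.

A weaker benchmark is the best single asset. The lower bounds in Theorems 3–6 hold even against it.

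### 3.2 Existing Works

The universal portfolios of Cover (1991) and Cover and Ordentlich (1996) have regret $O(\ln n)$ in every market. The limits proved here are therefore limits of EG experts, and not of online portfolio selection itself.

When $x_{t,i}\ge l>0$, Helmbold et al. (1998) obtained regret $O(\sqrt n/l)$ for a tuned EG($\eta$). The results of Tsai et al. (2023) improve this to $O(\sqrt{n/l})$ for $n\ge1/l$. For unrestricted markets, both papers analyze a smoothed variant, with regret of order $n^{3/4}$ and $n^{2/3}$, respectively. The standard analysis of the unsmoothed update does not give universality (Orabona 2019, Sect. 10.2), and we know of no earlier sublinear bound for it in unrestricted markets.

The closest lower bound is due to Orseau et al. (2017, Theorem 2). For two assets and any learning rate, they showed that EG has regret $\Omega(n^{1-\varepsilon})$ for every $\varepsilon\in(0,1)$, and that large learning rates lead to super-exponential regret. In their market, one asset is worthless during the first half, and the two assets pay alternately during the second. We borrow their idea of depleting a weight and then provoking an overreaction.

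Their theorem does not decide whether sublinear regret is possible. It also does not constrain aggregation. On their market, one can beat BCRP by following a fast expert in the first half and a nearly frozen one in the second. Our construction instead makes all experts underweight the same asset at the same time.

Grids of learning rates were used for prediction with expert advice by Koolen et al. (2014). A continuous range of EG experts appears in the follow-up work of Yang et al. (2022).

### 3.3 Weak Aggregating Algorithm

Consider experts indexed by $\eta$, with portfolios $\mathbf b_t(\eta)$, cumulative losses $L_t(\eta)$ and a prior probability measure $q$. The WAA of Kalnishkan and Vyugin (2008), in the form used by Yang et al. (2020), plays

$$\mathbf b_t=\int\mathbf b_t(\eta)\,p_t(d\eta),\qquad p_t(d\eta)\propto e^{-L_{t-1}(\eta)/\sqrt t}\,q(d\eta).\tag{1}$$

For the logarithmic loss, its guarantee needs no lower bound on the price relatives. The argument is the standard one for mixable losses (see Vovk 1998), and we include it for completeness.

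**Lemma 1** *For every measurable set $I$ with $q(I)>0$, the loss of strategy (1) satisfies*

$$L_n\le\sup_{\eta\in I}L_n(\eta)+\sqrt n\,\ln\frac1{q(I)}.$$

*Proof* Let $\lambda_t=1/\sqrt t$ and $\Phi_t(\lambda)=-\lambda^{-1}\ln\int e^{-\lambda L_t(\eta)}q(d\eta)$. By the power mean inequality, $\Phi_t$ is nonincreasing in $\lambda$. Since $\lambda_t\le1$, the same inequality gives

$$-\ln(\mathbf b_t\cdot\mathbf x_t)\le-\frac1{\lambda_t}\ln\int(\mathbf b_t(\eta)\cdot\mathbf x_t)^{\lambda_t}p_t(d\eta)=\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t).$$

We have $\Phi_0=0$ and $\Phi_{t-1}(\lambda_t)\ge\Phi_{t-1}(\lambda_{t-1})$ for $t\ge2$. Summing yields $L_n\le\Phi_n(\lambda_n)$. Restricting the integral in $\Phi_n$ to $I$ completes the proof. □

## 4 Limits of the WAEG Strategy

### 4.1 Formulation

For $\eta>0$, the expert EG($\eta$) starts from the uniform portfolio and updates by

$$b_{t+1,i}=\frac{b_{t,i}e^{\eta y_{t,i}}}{Z_t},\qquad y_{t,i}=\frac{x_{t,i}}{\mathbf b_t\cdot\mathbf x_t},\qquad Z_t=\sum_{i=1}^m b_{t,i}e^{\eta y_{t,i}}.\tag{2}$$

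We omit the argument $\eta$ when discussing one expert. Note that $\sum_i b_{t,i}y_{t,i}=1$, so $y_{t,i}\le1/b_{t,i}$. The update also implies

$$\ln\frac{b_{t+1,i}}{b_{t+1,j}}=\ln\frac{b_{t,i}}{b_{t,j}}+\eta\,\frac{x_{t,i}-x_{t,j}}{\mathbf b_t\cdot\mathbf x_t}.\tag{3}$$

For a prior $q$ on $(0,\infty)$, let WAEG($q$) be strategy (1) applied to these experts. When $q$ is uniform on a finite grid, this is Algorithm 3 of Yang et al. (2020). We write $q_U$ for the uniform prior on $(0,\eta_{\max}]$, where $\eta_{\max}>0$ is any fixed number.

For a nonempty set $H\subseteq(0,\infty)$, an *aggregating strategy over $H$* is any rule whose portfolio in each period $t$ lies in the closed convex hull of $\{\mathbf b_t(\eta):\eta\in H\}$. The rule may depend on the whole market sequence, including its future. If $H$ is not mentioned, it is $(0,\infty)$.

### 4.2 Competitive Analysis

We first bound the regret of an expert whose individual steps are not too large. Summing a telescoping identity over the assets is a device that Orseau et al. (2017) used for their Soft-Bayes update.

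**Lemma 2** *Let $s>0$ and $\kappa=m\eta e^s\le1$. Suppose that $\eta y_{t,i}\le s$ for all $i$ and all $t\le\tau$. Then*

$$\min_i b_{\tau+1,i}\ge\frac1m e^{-\eta\tau(1+\kappa)},\qquad R_\tau(\mathrm{EG}(\eta);\mathbf x^\tau)\le\frac{\ln m}{\eta}+\kappa\tau .$$

*Proof* Put $\Lambda=\sum_{t\le\tau}\ln Z_t$. From (2),

$$\eta\sum_{t\le\tau}y_{t,i}=\ln(mb_{\tau+1,i})+\Lambda.\tag{4}$$

For $0\le z\le s$ we have $e^z\le1+z+e^sz^2/2$. Together with $b_{t,i}y_{t,i}\le1$, this gives

$$\ln Z_t\le Z_t-1\le\eta+\frac{\eta^2e^s}{2}\sum_i b_{t,i}y_{t,i}^2\le\eta+\frac{\eta e^s}{2}\sum_i\eta y_{t,i}.$$

Sum over $t$ and apply (4). The arithmetic–geometric mean inequality gives $\sum_i\ln(mb_{\tau+1,i})\le0$, so $\Lambda\le\eta\tau+\kappa\Lambda/2$. Hence

$$\Lambda\le\frac{\eta\tau}{1-\kappa/2}\le\eta\tau(1+\kappa).$$

The left side of (4) is nonnegative, which proves the first claim. For any $\mathbf u\in\Delta_m$, (4) also gives

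$$\sum_{t\le\tau}\ln\frac{\mathbf u\cdot\mathbf x_t}{\mathbf b_t\cdot\mathbf x_t}\le\sum_{t\le\tau}(\mathbf u\cdot\mathbf y_t-1)\le\frac{\ln m+\Lambda}{\eta}-\tau\le\frac{\ln m}{\eta}+\kappa\tau.\qquad\square$$

Write $\exp^{(k)}$ for the $k$-fold iterated exponential.

**Theorem 1** *Fix $c>0$ and an integer $k\ge1$, and put $\gamma=e^{-c/2}<1$. The following hold for all sufficiently large $n$.*

*(i) If $m\ge2$ and $0<n\eta\le\ln(n/m)-c$, then*
$$R_n(\mathrm{EG}(\eta))\le\frac{\ln m}{\eta}+mn^\gamma\ln n .$$

*(ii) If $m\ge3$ and $n\eta\ge\ln(n/m)+c$, then $R_n(\mathrm{EG}(\eta))\ge\exp^{(k)}(n)$.*

*Proof* (i) Take $s=\gamma\ln n$. Then $\kappa=m\eta e^s\le mn^{\gamma-1}\ln n$. For large $n$, we therefore have $\kappa\le1$ and $\kappa\ln n\le c/2$.

We prove by induction that $\eta y_{t,i}\le s$ for all $t\le n$. Suppose this holds for $t\le\tau$, where $0\le\tau<n$. Since $\eta\tau(1+\kappa)\le\ln(n/m)-c/2$, Lemma 2 gives $1/b_{\tau+1,i}\le\gamma n$. Thus $\eta y_{\tau+1,i}\le\gamma n\eta\le s$, which completes the induction. Lemma 2 with $\tau=n$ now proves (i).

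(ii) For fixed $\eta$ and $n$, the losses of EG($\eta$) and of the uniform constant portfolio are continuous on sequences of nonzero nonnegative vectors. We may therefore use the unit vectors $\mathbf e_i$ as price relatives when bounding the supremum from below.

Let $K=2k+5$ and $T=n-K-1$. The market consists of $T$ copies of $\mathbf e_m$, followed by $K+1$ periods that alternate $\mathbf e_1,\mathbf e_2,\mathbf e_1,\dots$. Number these last periods $j=0,\dots,K$. Let $1/v_j$ be the weight held in period $j$ on the asset that pays in that period.

Jensen's inequality gives $Z_t\ge e^\eta$. After the first $T$ periods, assets 1 and 2 thus have the same weight $1/v_0$, with $v_0\ge me^{\eta T}$. In period $j$, the weights of the nonpaying assets are divided by a normalizer of at least $e^{\eta v_j}/v_j$. Consequently,

$$v_1\ge e^{\eta v_0},\qquad v_{j+1}\ge e^{\eta v_j}/v_j\quad(j\ge1).$$

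The quantity $m\eta e^{\eta T}$ increases with $\eta$, and it equals $(e^c+o(1))\ln n$ when $n\eta=\ln(n/m)+c$. Since $e^c>1+c$, we obtain $v_1\ge n^{1+c}$ for large $n$.

Put $\beta=c/(1+c)$. If $v_j\ge n^{1+c}$, then $\eta v_j\ge v_j/n\ge v_j^\beta$. For large $n$ this implies

$$v_{j+1}\ge\exp(v_j^{\beta/2})\ge v_j .$$

By induction this holds for $1\le j<K$. Applying it twice gives $v_{j+2}\ge e^{v_j}$ for large $n$, and so $v_K\ge\exp^{(k+2)}(n)$.

The expert loses $\ln v_K$ in the last period alone, whereas the uniform constant portfolio loses $n\ln m$ in total. The regret is at least $\exp^{(k+1)}(n)-n\ln m\ge\exp^{(k)}(n)$. □

The safe learning rates depend on $n$, but the WAA can find them without knowing $n$.

**Theorem 2** *For $m\ge2$,*

$$R_n(\mathrm{WAEG}(q_U))\le\frac{n\ln m}{\ln(n/m)-2}+O(n^{0.61})=(1+o(1))\frac{n\ln m}{\ln n}.$$

*In particular, WAEG($q_U$) is universal.*

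*Proof* Let $I$ be the interval of rates with $\ln(n/m)-2\le n\eta\le\ln(n/m)-1$. For large $n$ we have $q_U(I)=1/(n\eta_{\max})$. Apply Lemma 1 and then Theorem 1(i) with $c=1$, noting that $e^{-1/2}<0.61$. □

### 4.3 Lower Bounds

We now construct a market in which fast experts abandon the best asset, while slow experts take a long time to move toward it. Fix $0<\varepsilon\le1/10$ and put

$$N=\lfloor\varepsilon n\rfloor,\qquad T=n-2N-1,\qquad\delta=\frac{\varepsilon}{8n},\qquad\theta=\frac{\ln n}{(1-5\varepsilon)n}.$$

Call an expert *fast* if $\eta\ge\theta$, and *slow* otherwise. A *trap market* has the four consecutive phases shown in Table 1.

**Table 1** The phases of a trap market

| Phase | Length | Price relative vector |
|---|---|---|
| Opening | $N$ | any vectors satisfying (5) |
| Decline | $T$ | $(\varepsilon,1,\dots,1)$ |
| Shock | $1$ | $(1,\delta,\dots,\delta)$ |
| Recovery | $N$ | $\mathbf z=(1-\varepsilon,\dots,1-\varepsilon,1)$ |

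The condition on the opening is

$$\sum_{t=1}^N\Big(\frac1{\min_i x_{t,i}}-1\Big)\le N.\tag{5}$$

After the opening, asset $m$ loses only in the shock, where its loss is $\ln(1/\delta)=O(\ln n)$.

**Lemma 3** *Let $n$ be sufficiently large in terms of $\varepsilon$. In every recovery period $t$ of every trap market:*

*(i) every expert satisfies $\ln(b_{t,1}/b_{t,m})\ge-\eta n/\varepsilon$;*

*(ii) every fast expert satisfies $b_{t,m}\le1/n$.*

*Proof* We follow $D_t=\ln(b_{t,1}/b_{t,m})$, which starts at zero, by means of (3).

- By (5), the opening changes $D_t$ by at most $\eta N$ in absolute value.
- Each decline period lowers $D_t$ by an amount between $\eta(1-\varepsilon)$ and $\eta/\varepsilon$.
- The shock raises $D_t$.
- Each recovery period lowers $D_t$ by at most $\eta\varepsilon/(1-\varepsilon)\le\eta$.

The total decrease is at most $\eta(2N+T/\varepsilon)\le\eta n/\varepsilon$, which proves (i).

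For large $n$ we have $(1-\varepsilon)T-N\ge(1-4\varepsilon)n$. A fast expert therefore enters the shock with

$$D_t\le-\eta(1-4\varepsilon)n\le-\frac{1-4\varepsilon}{1-5\varepsilon}\ln n\le\ln\delta,$$

again for large $n$. Thus $b_{t,1}\le\delta$ and $\mathbf b_t\cdot\mathbf x_t\le2\delta$ in that period. By (3), the shock raises $D_t$ by at least

$$\frac{\eta(1-\delta)}{2\delta}\ge\frac{\eta}{4\delta}=\frac{2\eta n}{\varepsilon}.$$

Subtracting the total decrease, we find $D_t\ge\eta n/\varepsilon\ge\ln n$ throughout the recovery. Hence $b_{t,m}\le e^{-D_t}\le1/n$. □

The next lemma measures the cost of learning slowly. For $r>0$, define

$$\sigma=\frac{\theta\varepsilon}{1-\varepsilon},\qquad w_r(u)=\frac{re^{-\sigma u}}{1+re^{-\sigma u}}.$$

**Lemma 4** *Fix $r>0$. Consider $N$ consecutive periods, numbered $j=0,\dots,N-1$, in which the price relative vector is $\mathbf z$.*

*(i) A slow expert that starts these periods with $(1-b_m)/b_m\ge r$ satisfies $1-b_m\ge w_r(j)$ in period $j$.*

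*(ii) For large $n$, any strategy that satisfies $1-b_m\ge w_r(j)$ in each period $j$ loses at least $(1-7\varepsilon)\,n\ln(1+r)/\ln n$ during these periods.*

*Proof* By (3), each period multiplies $(1-b_m)/b_m=\sum_{i<m}b_i/b_m$ by at least $e^{-\sigma}$. This proves (i).

The loss in one period is $-\ln(1-\varepsilon(1-b_m))\ge\varepsilon(1-b_m)$. Since $w_r$ is decreasing, the total loss in (ii) is at least

$$\varepsilon\int_0^Nw_r(u)\,du=\frac{\varepsilon}{\sigma}\ln\frac{1+r}{1+re^{-\sigma N}}.$$

Here $\varepsilon/\sigma\ge(1-6\varepsilon)n/\ln n$ and $\sigma N\to\infty$, which proves (ii). □

**Theorem 3** *Let $m\ge3$ and $0<\varepsilon\le1/10$. For all sufficiently large $n$, there is one market $\mathbf x^n$, with all price relatives at least $\varepsilon/(8n)$, on which every aggregating strategy $A$ satisfies*

$$R_n(A;\mathbf x^n)\ge(1-7\varepsilon)\frac{n\ln(m-1)}{\ln n}-\ln\frac{8n}{\varepsilon}.$$

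*Consequently, $\inf_A R_n(A)\ge(1-o(1))\,n\ln(m-1)/\ln n$, where the infimum is over aggregating strategies.*

*Proof* Take the trap market whose opening consists of all-ones vectors. Assets $2,\dots,m$ have identical price relatives before the recovery, so every expert gives them equal weights. Every expert therefore starts the recovery with $(1-b_m)/b_m\ge m-2$.

By Lemma 4(i), each slow expert satisfies

$$1-b_m\ge w_{m-2}(j)\tag{6}$$

in recovery period $j$. Each fast expert also satisfies (6), because Lemma 3(ii) gives

$$1-b_m\ge1-\frac1n\ge\frac{m-2}{m-1}=w_{m-2}(0).$$

Inequality (6) defines a closed half-space, so it holds for the portfolio of every aggregating strategy. Lemma 4(ii) with $r=m-2$ bounds the loss of that strategy from below. The total loss of asset $m$ is $\ln(8n/\varepsilon)$, which proves the first claim. The second follows because $\varepsilon$ can be arbitrarily small. □

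For the WAA and for the best expert in hindsight, a different opening gives the exact constant and also covers two assets.

**Theorem 4** *Let $m\ge2$. Then*

$$\sup_{\mathbf x^n}\ \inf_{\eta>0}R_n(\mathrm{EG}(\eta);\mathbf x^n)=(1+o(1))\frac{n\ln m}{\ln n}.\tag{7}$$

*Moreover, every prior $q$ on $(0,\infty)$ that does not depend on $n$ satisfies*

$$R_n(\mathrm{WAEG}(q))\ge(1-o(1))\frac{n\ln m}{\ln n}.\tag{8}$$

*Thus the leading term in Theorem 2 is exact, and it is optimal among fixed priors.*

*Proof* The upper bound in (7) follows from Theorem 1(i) with $n\eta=\ln(n/m)-1$.

For the lower bounds, take the trap market whose opening consists of $N$ copies of $\mathbf z$. This opening satisfies (5), and the total loss of asset $m$ is $O(\ln n)$. Put

$$B=(1-7\varepsilon)\frac{n\ln m}{\ln n}.$$

By Lemma 4 with $r=m-1$, every slow expert loses at least $B$ in the opening. By Lemma 3(ii), every fast expert loses at least $\varepsilon(1-1/n)N$ in the recovery, which exceeds $B$ for large $n$. Since $\varepsilon$ is arbitrary, (7) follows.

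An aggregator can outperform all of its experts, so (8) needs a further argument. We show that the WAA keeps almost all its weight on fast experts until it has lost nearly $B$.

Choose $\eta_1>0$ with $q_1=q([\eta_1,\infty))>0$, and consider an expert with $\eta\ge\eta_1$. By (3), each opening period multiplies the ratios $b_{t,i}/b_{t,m}$, $i<m$, by at most $e^{-\eta_1\varepsilon}$. The decline does not increase them. Before the shock we have $x_{t,m}=1$, so the loss in period $t$ is at most

$$\ln\frac1{b_{t,m}}\le\sum_{i<m}\frac{b_{t,i}}{b_{t,m}}\le(m-1)e^{-\eta_1\varepsilon\min\{t-1,N\}}.$$

These losses sum to $O(1)$, uniformly in $\eta\ge\eta_1$. The shock costs at most $\ln(1/\delta)$, and each recovery period costs at most $\varepsilon/(1-\varepsilon)$.

Let $J=\lfloor(1-\varepsilon)^2B/\varepsilon\rfloor$, which is at most $N$ for large $n$. During the first $J$ recovery periods, every expert with $\eta\ge\eta_1$ has cumulative loss at most $(1-\varepsilon)B+O(\ln n)$. Every slow expert has cumulative loss at least $B$. By (1), uniformly over these periods,

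$$p_t\big((0,\theta)\big)\le\frac1{q_1}\exp\Big(-\frac{\varepsilon B-O(\ln n)}{\sqrt n}\Big)\longrightarrow0.$$

Lemma 3(ii) now shows that WAEG($q$) holds a fraction $o(1)$ of its wealth in asset $m$ during these periods. Its loss is therefore at least

$$(1-o(1))\,\varepsilon J=(1-o(1))(1-\varepsilon)^2B.$$

Subtracting the loss of asset $m$ and letting $\varepsilon\downarrow0$ proves (8). □

## 5 Sensitivity Analysis

Yang et al. (2020) examine numerically how the number and the range of the experts affect final wealth. We answer a worst-case version of this question, and then vary the lower bound on the price relatives.

### 5.1 Universality with Varying Sets of Experts

For a nonempty set $H\subseteq(0,\infty)$, let $h(\zeta)=\sup(H\cap(0,\zeta])$, with $\sup\emptyset=0$.

**Theorem 5** *For $m\ge2$, the following are equivalent.*

*(a) $h(\zeta)\ln(1/\zeta)/\zeta\to\infty$ as $\zeta\downarrow0$.*

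*(b) Some prior $q$ on a countable subset of $H$ satisfies $R_n(\mathrm{WAEG}(q))=o(n)$.*

*(c) Some aggregating strategy over $H$ is universal.*

*Proof* (a)⇒(b). From each interval $(2^{-j},2^{-j+1}]$, $j\ge1$, that meets $H$, select one point of $H$. Give it prior mass proportional to $2^{-j}$. After normalization, a selected point $\eta$ has mass at least $\eta/2$.

Let $\zeta=\ln n/(4n)$. Condition (a) gives $nh(\zeta)\to\infty$. For large $n$, the set $H$ has a point in $(h(\zeta)/2,h(\zeta)]$. The selected point $\eta$ in the same dyadic interval satisfies

$$\frac{h(\zeta)}4\le\eta\le2h(\zeta)\le\frac{\ln n}{2n}.$$

For large $n$, its mass is at least $1/n$, and Theorem 1(i) applies with $c=1$. Lemma 1 yields

$$R_n(\mathrm{WAEG}(q))\le\frac{4\ln m}{h(\zeta)}+O(n^{0.61})=o(n).$$

(b)⇒(c). This is immediate.

(c)⇒(a). Suppose that (a) fails. Then there are $C>0$ and arbitrarily small $\zeta$ with $h(\zeta)\le C\zeta/\ln(1/\zeta)$. For such a $\zeta$, put

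$$n=\lceil4\ln(1/\zeta)/\zeta\rceil,\qquad\varepsilon=1/10.$$

If $\zeta$ is small enough, then $\theta=2\ln n/n\le\zeta$ and $h(\zeta)\le5C/n$. Hence there are arbitrarily large $n$ for which every slow expert in $H$ has $\eta\le5C/n$. Call these horizons *bad*.

Consider any trap market with a large bad horizon, and put $\rho=1/(1+e^{50C})$. By Lemma 3(i), the slow experts in $H$ satisfy $b_{t,1}\ge e^{-50C}b_{t,m}$ during the recovery, so $1-b_{t,m}\ge\rho$. By Lemma 3(ii), the fast experts also satisfy $1-b_{t,m}\ge\rho$. Every aggregating strategy over $H$ therefore loses at least

$$\varepsilon\rho N=(1-o(1))\frac{\rho n}{100}.$$

It remains to build one infinite market. Choose bad horizons $n_1<n_2<\cdots$ recursively, starting with any trap market of length $n_1$. Given the first $n_k$ vectors, pad them with all-ones vectors to form the opening of a trap market of length $n_{k+1}$. Take $n_{k+1}$ so large that:

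- the first $n_k$ vectors fit inside the opening;
- condition (5) holds;
- asset $m$ loses at most $\ln n_{k+1}$ in the opening.

On the resulting sequence, asset $m$ loses $O(\ln n_k)$ up to time $n_k$. Thus every aggregating strategy $A$ over $H$ has

$$\limsup_{n\to\infty}\frac{R_n(A;\mathbf x^n)}{n}\ge\frac{\rho}{100}>0,$$

and (c) fails. □

For a sequence $\eta_1>\eta_2>\cdots$ tending to zero, $h$ equals $\eta_{j+1}$ on $[\eta_{j+1},\eta_j)$. Condition (a) then becomes

$$\frac{\eta_j}{\eta_{j+1}}=o\Big(\ln\frac1{\eta_j}\Big).$$

Geometric grids satisfy it. For $\eta_j=(j!)^{-p}$ with $p>0$, it reads $(j+1)^p=o(j\ln j)$, which holds exactly when $p\le1$.

Every set bounded away from zero fails condition (a). This includes the grid $\{0.01,0.02,\dots,0.2\}$ in the experiments of Yang et al. (2020), whatever rule is used to combine its unsmoothed experts. Their Theorem 4 concerns the smoothed and staged strategy, to which Theorem 5 does not apply.

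### 5.2 Regret with Varying Lower Bounds on Price Relatives

If $x_{t,i}\ge n^{-a}$, the bound of Tsai et al. (2023) quoted in Section 3.2 is $O(n^{(1+a)/2})$. For $m\ge3$ and $1/2<a\le1$, the next theorem gives the correct order.

**Theorem 6** *Let $m\ge3$ and $1/2<a\le1$, and consider markets of length $n$ with all $x_{t,i}\ge l=n^{-a}$. The regret of WAEG($q_U$) is $O(n^a/\ln n)$ on all of them. On one of them, every aggregating strategy has regret $\Omega(n^a/\ln n)$.*

*Proof* Put $s=(a-1/2)\ln n$ and $I=[sl/2,sl]$. Since $y_{t,i}\le1/l$, every $\eta\in I$ satisfies $\eta y_{t,i}\le s$. Also $\kappa=m\eta e^s\le ms/\sqrt n\le1$ for large $n$. Lemmas 1 and 2 bound the regret of WAEG($q_U$) by

$$\frac{2\ln m}{sl}+ms\sqrt n+\sqrt n\,\ln\frac{2\eta_{\max}}{sl}=O\Big(\frac{n^a}{\ln n}\Big).$$

For the lower bound, apply Theorem 3 with $\varepsilon=1/10$ and horizon $n'=\lfloor n^a/80\rfloor$. All price relatives in that market are at least $1/(80n')\ge l$. Appending $n-n'$ all-ones vectors leaves the regret unchanged, and this regret is $\Omega(n'/\ln n')=\Omega(n^a/\ln n)$. □

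## 6 Conclusion

Weak aggregation over a sufficiently rich set of learning rates makes the unsmoothed Exponential Gradient strategy universal, with no restarts and no lower bound on price relatives. Its best worst-case regret over fixed priors is $(1+o(1))\,n\ln m/\ln n$. With three or more assets, no other way of mixing the same experts improves this by more than the asymptotic factor $\ln m/\ln(m-1)<1.59$. In that case, a worst-case bound such as $O(n^{3/4})$ requires portfolios outside the convex hull of these experts.

Two questions remain open. For $m\ge3$, we have not located the optimal constant for arbitrary aggregating strategies between $\ln(m-1)$ and $\ln m$. For $m=2$, Theorems 4 and 5 apply, but we do not know whether a rule other than the WAA can achieve regret $o(n/\ln n)$.

## References

Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*, *1*(1), 1–29.

Cover, T. M., & Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Transactions on Information Theory*, *42*(2), 348–363.

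Helmbold, D. P., Schapire, R. E., Singer, Y., & Warmuth, M. K. (1998). On-line portfolio selection using multiplicative updates. *Mathematical Finance*, *8*(4), 325–347.

Kalnishkan, Y., & Vyugin, M. V. (2008). The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences*, *74*(8), 1228–1244.

Koolen, W. M., van Erven, T., & Grünwald, P. (2014). Learning the learning rate for prediction with expert advice. In *Advances in Neural Information Processing Systems*.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance*, *7*(1), 77–91.

Orabona, F. (2019). *Online learning: A modern introduction using convex optimization*. arXiv:1912.13213, revised version.

Orseau, L., Lattimore, T., & Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*. arXiv:1901.02230.

Tsai, C.-E., Cheng, H.-C., & Li, Y.-H. (2023). Online self-concordant and relatively smooth minimization, with applications to online portfolio selection and learning quantum states. In *Algorithmic Learning Theory*. arXiv:2210.00997.

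Vovk, V. (1998). A game of prediction with expert advice. *Journal of Computer and System Sciences*, *56*(2), 153–173.

Yang, X., He, J., Lin, H., & Zhang, Y. (2020). Boosting exponential gradient strategy for online portfolio selection: An aggregating experts' advice method. *Computational Economics*, *55*, 231–251.

Yang, X., He, J., & Zhang, Y. (2022). Aggregating exponential gradient expert advice for online portfolio selection. *Journal of the Operational Research Society*, *73*(3).
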